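# Symmetry Determines the Complexity of Exact Planning with Monadic Probabilistic Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine on which databases one can plan efficiently with MDP-PROBLOG programs that are *monadic*, meaning that only invariant facts may relate several individuals. The program and the discount factor are fixed. Let $\lambda_k(D)$ count the $k$-tuples of sets of individuals up to automorphisms of the database $D$. We prove that every consistent monadic program, even with interval-valued facts, disjunction and negative cycles, can be solved exactly in time $O(\lambda_k(D))$ for some $k$. This includes the time to find the symmetries. Conversely, for every $k$ there is an acyclic monadic program with precise probabilities on which each deterministic exact planner needs more than $\lambda_k(D)$ steps on *every* sufficiently large database, for some state and some naming of the individuals. No complexity-theoretic hypothesis is used. Hence all consistent monadic programs can be solved in polynomial time on an isomorphism-closed class of databases if and only if each $\lambda_k$ is polynomially bounded on it. We also characterize what the optimal policies of these programs can compute.

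**Keywords:** Markov decision processes; imprecise probabilities; probabilistic logic programming; credal semantics; lifted planning; descriptive complexity.

## 1. Introduction

A relational planning problem has two parts: a short description of the dynamics, and a large database of invariant facts. In the viral marketing domain of Bueno et al. (2017), a few rules say how purchases spread, and the database says who trusts whom. Their language, MDP-PROBLOG, combines such rules with interval-valued probabilities and stable models. It thereby specifies Markov decision processes (MDPs) with imprecise probabilities and set-valued transitions. They analyze one-step inference and give a Bellman equation for policy generation, but do not bound the cost of solving it. Succinct MDPs require exponential time in the worst case (Littman, 1997), which says little about any particular database.

The standard remedy is *lifting*: states that differ by a symmetry are treated as one (Ravindran and Barto, 2001). Marwitz et al. (2026) obtain in this way polynomial-time planning with concurrent actions when the individuals form a fixed number of interchangeable groups. Holtzen et al. (2019) enumerate orbits for exact inference, using graph isomorphism tests. In the other direction, Jaeger (2015) and Beame et al. (2015) give conditional lower bounds for lifted inference. Amarilli et al. (2016) show, under constructibility and complexity assumptions, that treewidth determines on which networks probabilistic queries are tractable. These results leave open which databases admit efficient *planning*, and whether something other than symmetry can make a database easy for all programs.

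We answer both questions for exact planning with monadic programs, a class that contains the viral marketing domain. Fix a rational discount factor, and let $\lambda_k(D)$ be the number of orbits of the automorphism group of $D$ on $k$-tuples of sets of individuals.

- Each consistent monadic program can be solved in time $O(\lambda_k(D))$ for some $k$ (Theorem 1). No isomorphism oracle is used.
- Optimal policies of monadic programs decide exactly the isomorphism-invariant properties that are decidable in time $O(\lambda_k(D))$ for some $k$. Acyclic programs with fair coins already decide all of them (Theorem 2).
- For each $k$, one such acyclic program forces every deterministic exact planner to spend more than $\lambda_k(D)$ steps on every large database, for some state and naming (Theorem 3).

The lower bound is unconditional and applies to each database separately, so it classifies arbitrary isomorphism-closed classes of databases. It concerns the hardest programs; particular programs may be easy.

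It is not evident that orbits are the right measure. For computations that handle a bounded number of *individuals* at a time, the indistinguishable configurations can form classes much coarser than orbits (Cai et al., 1992). A planner, however, handles a bounded number of *sets*. We show that a fixed program can then order the orbits, rebuild a copy of its database from them, and simulate any computation of length polynomial in their number.

Section 2 collects background, and Section 3 defines monadic programs and $\lambda_k$. Section 4 develops the tools for orbits. Section 5 proves the upper bound, Section 6 proves the characterization and the lower bound, and Section 7 concludes.

## 2. Background

We recall the semantics of the language, and then the results from group theory and logic that we use.

### 2.1 MDP-PROBLOG and the Credal Semantics

A program has five kinds of predicates: invariants, state fluents, action fluents, probabilistic facts and auxiliary predicates. State fluents carry an extra argument, 0 for the current stage and 1 for the next. A *state* $s$ and an *action* $a$ are truth assignments to the ground state fluents and action fluents. We write them as lists of true atoms.

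A declaration $[\alpha,\beta]::f(X)$, with rational endpoints, makes the groundings of $f$ independent, each with some probability in $[\alpha,\beta]$. A *total choice* $\theta$ is a truth assignment to these groundings. A *selection* $e$ picks an endpoint for each grounding, and so defines a product measure $\mathbb P_e$ on total choices.

Rules may contain negation and disjunction. Their heads are next-state fluents or auxiliary atoms. Let $\mathrm{Next}(s,a,\theta)$ be the set of next states that occur in stable models, given $s$, $a$ and $\theta$. The program is *consistent* on a database if this set is never empty. Utility rules with rational values define an additive reward $\mathcal R(s,a,s')$.

For a discount factor $\gamma\in(0,1)$, Equation 9 of Bueno et al. (2017) reads $V^*(s)=\max_a Q^*(s,a)$, where

$$Q^*(s,a)=\min_e\sum_\theta \mathbb P_e(\theta)\min_{s'\in \mathrm{Next}(s,a,\theta)}\big(\mathcal R(s,a,s')+\gamma V^*(s')\big).\tag{1}$$

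The sum is affine in the probability of each grounding, so minimizing over whole intervals gives the same value. An action is *optimal* at $s$ if it attains the maximum.

### 2.2 Structures, Groups and Fixed Points

A *structure* $A$ is a finite nonempty set $\Omega$ with a list of relations. We write $n=|\Omega|$, and $\|A\|$ for the size of an explicit listing of $A$. Throughout, $r\ge2$ bounds the arities. The substructure on $U$ is $A[U]$, and $(A,\bar X)$ is $A$ expanded by a tuple $\bar X$ of subsets. A *forest* is a structure consisting of an acyclic partial parent function and any number of unary relations, called labels. For forests, isomorphism can be tested and automorphisms counted in polynomial time.

For a permutation group $\Gamma$ and a coloring $\chi$ of its points, $\Gamma_\chi$ is the subgroup preserving every color. The group is *$r$-closed* if it contains every permutation that agrees, on each set of at most $r$ points, with some element of $\Gamma$. The group $\mathrm{Aut}(A)$ is $r$-closed, and $\Gamma_\chi$ is $r$-closed whenever $\Gamma$ is.

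**Fact 1** (Duyan et al., 2018, Theorem 2.8) *Suppose a finite permutation group $H$ on $O$ has a transitive normal subgroup that is a direct product of isomorphic simple groups. Then $H$ contains $\mathrm{Alt}(O)$, or $H_\chi$ is trivial for some coloring $\chi$ with at most 12 colors.*

The *power structure* $\mathcal P(A)$ has the subsets of $\Omega$ as its elements. It has the relation $\subseteq$ and, for each relation $R$ of $A$, the relation "$R$ meets $X_1\times\dots\times X_p$". Unless stated otherwise, formulas are first-order formulas over power structures, with equality written as two inclusions. Lowercase variables range over singletons, which are definable as the sets with exactly one proper subset.

A formula has *width* $w$ if each subformula has at most $w$ free variables. It can then be rewritten with $w$ variables. Two $w$-tuples are *$w$-equivalent* if they satisfy the same formulas with $w$ variables. This equivalence is computed by *refinement*: group the tuples by atomic formulas, and repeatedly separate two tuples if, for some $i$, they reach different sets of classes by changing their $i$th entry. LFP denotes least fixed-point logic. See Libkin (2004, Chapters 10 and 11) for these notions.

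**Fact 2** (Abiteboul and Vianu, 1995; Dawar et al., 1995) *For each finite signature and each $w$, one LFP formula defines, on every finite structure, a linear order of the $w$-equivalence classes.*

**Fact 3** (Immerman, 1986; Vardi, 1982) *Every polynomial-time property of finite ordered structures is definable in LFP.*

**Fact 4** (Immerman, 1986) *On finite structures with at least two elements, every LFP sentence is equivalent to one of the form $\exists\bar Z\,[\mathrm{lfp}_{S,\bar Z}\,\varphi](\bar Z)$, where $\varphi$ is first-order and positive in $S$.*

## 3. Monadic Programs and a Measure of Symmetry

A program is **monadic** if all its predicates other than invariants have at most one argument, not counting the stage. A *database* $D$ is a structure that interprets the invariants, over a fixed finite signature. Variables range over all individuals and rules mention no individual by name. Types and named individuals can be given by unary invariants. Rules may have any number of variables.

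A fluent or probabilistic fact attached to tuples, such as links of a network, can be brought into this form by making those tuples individuals. Our results then apply to the enlarged database.

In a monadic program, states, actions, selections and total choices are tuples of sets of individuals, where an atom without arguments is represented by $\emptyset$ or $\Omega$. We therefore define

$$\lambda_k(A)=\text{the number of orbits of }\mathrm{Aut}(A)\text{ on }k\text{-tuples of subsets of }\Omega .$$

**Example 1** *The viral marketing program of Bueno et al. (2017) is monadic, as its only binary predicate is the invariant* $\mathsf{trusts}$. *If everybody trusts everybody, then $\lambda_k=\binom{n+2^k-1}{n}$, a polynomial in $n$. If trust forms a directed path, then $\lambda_k=2^{kn}$. If there are $m$ separate communities of $m$ mutually trusting persons, then $\lambda_k=\binom{N+m-1}{m}$ with $N=\binom{m+2^k-1}{m}$. For fixed $k\ge2$ this is $n^{\Theta(\sqrt n)}$.*

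For a $j$-tuple $\bar C$ and a nonempty set $U$ we have

$$\lambda_1(A)>n,\qquad \lambda_j(A)\lambda_k(A)\le\lambda_{j+k}(A),\tag{2}$$

$$\lambda_k(A,\bar C)\le\lambda_{j+k}(A),\qquad \lambda_k(A[U])\le\lambda_{k+1}(A).\tag{3}$$

For (2), sets of different sizes lie in different orbits, and every pair of orbits arises from an orbit of concatenated tuples. For (3), prefix each tuple with $\bar C$ or with $U$. By (2), any polynomial in $n$ and $\lambda_j(D)$ is $O(\lambda_k(D))$ for some $k$.

## 4. Orbits of Sets of Individuals

This section concerns arbitrary structures. Sections 4.1 and 4.2 prove two auxiliary lemmas, and Section 4.3 turns them into algorithms.

### 4.1 Reducing symmetries to those of a forest

The use of a minimal normal subgroup and of a triangular pattern in the next proof follows Duyan et al. (2018, Section 2). They use as many colors as are needed to destroy all symmetry. We need a bounded number of colors and a description of what remains.

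**Lemma 1** *Let $L=\max(12,r+1)$ and $K=2L-1$. Every $r$-closed group $\Gamma$ on $\Omega$ has a coloring $\chi:\Omega\to\mathbb Z_K$ such that $\Gamma_\chi=\mathrm{Aut}(F)$ for some forest $F$ on $\Omega$.*

**Proof** We use induction on $|\Omega|$. If $\Gamma$ is trivial, give all nodes of $F$ different labels. Suppose it is not.

*Step 1: blocks.* We construct a $\Gamma$-invariant partition of $\Omega$ into fewer than $|\Omega|$ blocks, and a pattern $\mu:\Omega\to\{0,\dots,L-1\}$ that takes the value 0 in every block. With $\Gamma'=\Gamma_\mu$, we also construct a $\Gamma'$-invariant forest $F_0$, labeled by the $\Gamma'$-orbits, whose trees are the blocks and which satisfies:

$(*)$ every automorphism of $F_0$ that maps each block to itself belongs to $\Gamma'$.

Call the blocks *rigid* if each element of $\Gamma'$ that maps a block to itself fixes that block pointwise. In that case each $\Gamma'$-orbit meets each block at most once. We order the orbits and arrange each block as a path in this order. Then $(*)$ holds, because only the identity qualifies.

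Let $N=T_1\times\dots\times T_t$ be a minimal normal subgroup of $\Gamma$, where the $T_i$ are isomorphic simple groups. For an $N$-orbit $O$ with $|O|>1$, let $H_O$ be the group induced on $O$ by its setwise stabilizer in $\Gamma$.

Suppose some $H_O$ has a coloring with at most $L$ colors and trivial stabilizer. Take as blocks the images of $O$ under $\Gamma$ and the remaining singletons. Let $\mu$ be such a coloring on each image, using the color 0, and let $\mu=0$ elsewhere. The blocks are rigid.

Otherwise every such $O$ has more than $L$ points, and $H_O\supseteq\mathrm{Alt}(O)$ by Fact 1. The group induced by $N$ on $O$ is nontrivial, normal in $H_O$, and a power of a simple group, so it is $\mathrm{Alt}(O)$. Hence all these orbits have the same size $m>L$, each $T_i$ is isomorphic to $\mathrm{Alt}(m)$, and exactly one $T_i$ acts nontrivially on each orbit. The sets $B_i$ of points moved by $T_i$ are therefore disjoint. They are permuted transitively by $\Gamma$, by minimality of $N$.

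As $m>6$, all faithful actions of $\mathrm{Alt}(m)$ on $m$ points are equivalent. So we can write $B_i=\{1,\dots,p\}\times\{1,\dots,m\}$, with $T_i$ acting on the second coordinate. The rows are the $T_i$-orbits, and the columns are the classes of points with the same stabilizer in $T_i$. Thus $\Gamma$ maps rows to rows and columns to columns. Put $\mu(j,x)=1$ if $x\le j<m$, and $\mu=0$ at all other points of $\Omega$.

If $p\ge m$, take as blocks the rows and the remaining singletons. Column $x$ contains $m-x$ ones. An element of $\Gamma'$ that preserves a row preserves its $B_i$, and hence each column of $B_i$. The blocks are rigid.

If $p<m$, take as blocks the $B_i$ and the remaining singletons. Row $j$ contains $j$ ones, and only column 1 contains $p$ ones. So the following trees form a $\Gamma'$-invariant forest: $(1,1)$ is the root and the parent of $(1,x)$ for $x>1$, and $(1,x)$ is the parent of $(j,x)$ for all $j>1$ and all $x$. An automorphism as in $(*)$ preserves each row because of the labels, and permutes the columns of each $B_i$ because of the parent function. Since $m\ge r+2$, it agrees on any $r$ points with an element of $N$, so it lies in $\Gamma$. It preserves the labels, and hence $\mu$. This proves $(*)$.

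*Step 2: the group $\bar\Gamma$ induced by $\Gamma'$ on the blocks is $r$-closed.* Let $h$ be a permutation of the blocks that agrees with an element of $\bar\Gamma$ on any $r$ blocks. On each block $B$, let $g$ act as some element of $\Gamma'$ that maps $B$ to $hB$. Then $g\in\mathrm{Aut}(F_0)$. Given $r$ points, choose $f\in\Gamma'$ that agrees with $h$ on their blocks. Restrict $f^{-1}g$ to these blocks and extend it by the identity. By $(*)$ the result $f'$ lies in $\Gamma'$, and $ff'$ agrees with $g$ on the given points. So $g\in\Gamma'$ and $h\in\bar\Gamma$.

*Step 3: combining.* By induction, $\bar\Gamma_{\bar\chi}=\mathrm{Aut}(\bar F)$ for a coloring $\bar\chi$ and a forest $\bar F$ on the blocks. For $v$ in block $B$, put $\chi(v)=\bar\chi(B)+\mu(v)$ modulo $K$.

The set $\chi(B)$ determines $\bar\chi(B)$. Indeed, $\bar\chi(B)$ is the only $c\in\chi(B)$ with $\chi(B)\subseteq c+\{0,\dots,L-1\}$, because $K>2(L-1)$. Hence $\Gamma_\chi$ consists of the elements of $\Gamma'$ that preserve $\bar\chi$.

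Obtain $F$ from $F_0$ by attaching the root of each block to the root of its parent block in $\bar F$, if it has one, and by copying the labels of each block to its points. The labels of $F_0$ identify the roots of blocks. So $\mathrm{Aut}(F)$ consists of the automorphisms of $F_0$ that induce automorphisms of $\bar F$, and it contains $\Gamma_\chi$. Conversely, given $g\in\mathrm{Aut}(F)$, some $f\in\Gamma_\chi$ permutes the blocks as $g$ does. Then $f^{-1}g\in\Gamma_\chi$ by $(*)$. ■

A **frame of cost $b$** for $A$ is a forest $F$ on $\Omega$ such that $\mathrm{Aut}(F)=\mathrm{Aut}(A,\bar C)$ for some $b$-tuple $\bar C$. By Lemma 1, every structure of arity at most $r$ has a frame of cost $c_r=\lceil\log_2K\rceil$.

We use the following construction twice. Given $v\in\Omega$ and a forest $F$ on $\Omega\setminus\{v\}$, the *derived structure* consists of $F$ and all relations on $\Omega\setminus\{v\}$ obtained by putting $v$ in some, but not all, places of a relation of $A$. It is a forest if $r=2$, and it has arity at most $r-1$ otherwise.

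### 4.2 Defining orbits with few variables

For digraphs, the next lemma is a logical form of Conjecture 1.1 of Egrot and Hirsch (2022). They derive their conjecture from reconstruction conjectures on vertex-deleted subgraphs. Our way of expressing cardinalities follows their Proposition 3.7.

**Lemma 2** *For each $r$ there is $w_r$ with the following property. For every structure $A$ of arity at most $r$, some sentence of width $w_r$ holds in $\mathcal P(B)$ exactly when $B\cong A$. Moreover, each orbit of $\mathrm{Aut}(A)$ on $j$-tuples of sets is defined in $\mathcal P(A)$ by a formula of width $w_r+j$.*

**Proof** We begin with forests. For $p>0$, the statement $|X|=p$ says that $X=Y\cup\{y\}$ for some $y\notin Y$ with $|Y|=p-1$. Its width does not depend on $p$. The isomorphism type of the subtree below $x$ is then defined by induction on height. We state the labels of $x$, the size of the set of its children of each type that occurs, and that it has no other children. The roots are counted in the same way. So every forest is identified among forests by a sentence whose width is bounded by an absolute constant.

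Now use induction on $r$. For each $A$ and each tuple $\bar X$ of at most $c_r+2$ sets, we build a formula $\iota_{A,\bar X}(U,\bar Z)$ that holds in $\mathcal P(B)$ exactly when $(B,\bar Z)[U]\cong(A,\bar X)$. We do so by an inner induction on $n$. The case $n=1$ is immediate.

For $n>1$, choose $v\in\Omega$ and put $A_0=A[\Omega\setminus\{v\}]$. Take a frame $F$ with $\mathrm{Aut}(F)=\mathrm{Aut}(A_0,\bar C)$, where $\bar C$ has length $c_r$. Let $A^*$ be the derived structure, with the sets $X_i\setminus\{v\}$ as further labels. Let $\psi$ be a sentence that identifies $A^*$, among forests if $r=2$.

The formula $\iota_{A,\bar X}$ says that there are $u\in U$, $U_0=U\setminus\{u\}$ and $\bar Y$ such that:

1. $(B,\bar Z)[\{u\}]\cong(A,\bar X)[\{v\}]$;
2. $\iota_{A_0,\bar C}(U_0,\bar Y)$ holds;
3. $\psi$ holds in $\mathcal P(B^*)$.

Here $B^*$ has domain $U_0$. Its relations are obtained from $B,u,\bar Z$ as those of $A^*$ were from $A,v,\bar X$, except for the relations of $F$. The parent relation $E$ of $F$ is interpreted by

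$$\bigvee_{(a,b)\in E}\iota_{A_0,(\bar C,\{a\},\{b\})}(U_0,\bar Y,x,y),$$

and the labels of $F$ are interpreted likewise.

An isomorphism from $(A,\bar X)$ to $(B,\bar Z)[U]$ clearly supplies witnesses. Conversely, suppose the three conditions hold, and let $f$ be an isomorphism given by condition 2. Since $E$ is invariant under $\mathrm{Aut}(A_0,\bar C)$, the disjunction defines $f(E)$. The same holds for the labels. Thus $B^*$ contains the forest $f(F)$, and it is itself a forest if $r=2$. Condition 3 gives an isomorphism $h:A^*\to B^*$. Then $f^{-1}h\in\mathrm{Aut}(F)\subseteq\mathrm{Aut}(A_0)$, so $h$ is an isomorphism from $A_0$ to $B[U_0]$. It also respects $\bar X$ and the derived relations. By condition 1, $v\mapsto u$ extends it to the required isomorphism.

To write condition 3, restrict the quantifiers of $\psi$ to subsets of $U_0$. Replace each atom "$R$ meets $W_1\times\dots\times W_p$" by the statement that some $x_1\in W_1,\dots,x_p\in W_p$ satisfy the definition of $R$. Outside the recursive occurrences of $\iota$, the number of free variables of a subformula is bounded in terms of $r$ and the width of $\psi$. Inside them the same bound holds by induction. So the width does not depend on $n$.

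Taking $U$ to be the whole domain gives the sentence. For the last claim, apply the result to $(A,\bar X)$ and regard the $j$ added unary relations as free variables. ■

### 4.3 Computing with orbits

The **table** $T_j(A)$ has as elements the $\lambda_j(A)$ orbits of $j$-tuples of sets. It records which atomic formulas hold in each orbit. For each map $\rho:\{1,\dots,j\}\to\{1,\dots,j\}$, it also records the function on orbits induced by $\bar X\mapsto(X_{\rho(1)},\dots,X_{\rho(j)})$. Shorter tuples are padded by repeating their last entry.

These functions include the projections. Hence a formula with $j$ variables can be evaluated on the table in polynomial time, one subformula at a time, even if it uses orbits as additional predicates.

The table does not name any individual. The lower bound will require us to recover $A$ from it. This is an instance of the inversion problem for logical invariants studied by Otto (1997).

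**Lemma 3** *For each $r$ there is $j_r$ such that the following holds for every fixed $j\ge j_r$. From $T_j(A)$, with any linear order on its elements, one can compute in polynomial time:*

*(a) the orbit of a $c_r$-tuple $\bar C$, and the orbits of tuples $(\bar C,\{x\})$ and $(\bar C,\{x\},\{y\})$ that form the labels and parent relation of a forest $F$ with $\mathrm{Aut}(F)=\mathrm{Aut}(A,\bar C)$;*

*(b) a structure isomorphic to $A$.*

**Proof** We try each orbit of $c_r$-tuples. Let $\bar C$ stand for a member, and put $\Delta=\mathrm{Aut}(A,\bar C)$. The table lists the $\Delta$-orbits on tuples of at most $r$ points. Formulas of bounded width give the size of each orbit of points, and tell which orbits of pairs are graphs of functions. These functions are exactly the $\Delta$-equivariant maps between orbits of points.

Sort the orbits of points by increasing size, breaking ties by the order of the table. For each orbit $O$, take the last earlier orbit to which $O$ has an equivariant map, and use the first such map as the parent function on $O$. If there is none, the points of $O$ are roots. With the orbits as labels, this defines a forest $F$ with $\Delta\subseteq\mathrm{Aut}(F)$.

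*Claim: if $\Delta=\mathrm{Aut}(G)$ for some forest $G$ on $\Omega$, then $\mathrm{Aut}(F)=\Delta$.*

In $G$, an orbit $O$ splits into groups of siblings of a common size $m(O)$, its *multiplicity*. Here all roots count as siblings. Siblings in the same orbit have isomorphic subtrees and can be permuted freely, so

$$|\Delta|=\prod_O\big(m(O)!\big)^{|O|/m(O)}.\tag{4}$$

The same formula, with the multiplicities of $F$, gives $|\mathrm{Aut}(F)|$.

Let $M(O)$ be the set of orbits of multiplicity greater than one among $O$ and its ancestor orbits in $G$. Then $|O|=\prod_{J\in M(O)}m(J)$. There is an equivariant map $O\to O'$ if and only if $M(O')\subseteq M(O)$. To see this, suppose first that the inclusion holds. If $M(O')$ is empty, then $O'$ is a point. Otherwise let $J$ be the lowest member of $M(O')$. Taking ancestors maps $O$ to $J$, and maps $O'$ bijectively to $J$, which gives the map. Conversely, suppose $J\in M(O')\setminus M(O)$. Exchanging the subtrees of two siblings in $J$ fixes $O$ pointwise and moves a point of $O'$. This rules out an equivariant map, which would be onto.

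Now compute the multiplicities in $F$. If $M(O)$ is empty, or equals $M(O')$ for an earlier $O'$, then $O$ has multiplicity one in $F$. Each remaining $O$ is the first orbit with $M(O)=M(J)$, for a unique $J$ with $m(J)>1$, and each such $J$ arises once. In this case $|O|=|J|$. The earlier orbits to which $O$ maps have size at most $|J|/m(J)$, and the parent orbit of $J$ in $G$ attains this size. If $J$ has no parent orbit, then $|J|=m(J)$. Either way, $O$ has multiplicity $m(J)$ in $F$. So (4) has the same value for both forests, which proves the claim.

By Lemma 1, some candidate has $\mathrm{Aut}(F)=\Delta$. It remains to recognize one. The *shape* of $(x_1,\dots,x_p)$ records, for all $i$ and $l$, the label of the lowest common ancestor of $x_i$ and $x_l$, or that there is none. A node counts as its own ancestor.

In $F$, labels along a branch are distinct. The label of a node determines the label of its parent and its number of children with each label. Hence two tuples of the same shape have isomorphic sets of ancestors, and this isomorphism extends downward to an automorphism of $F$. The shapes are therefore the orbits of $\mathrm{Aut}(F)$ on tuples of points.

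As the sets in $\bar C$ are unions of labels, $\mathrm{Aut}(F)=\Delta$ exactly when each relation of $A$ is a union of shapes. There are polynomially many shapes of length at most $r$. Each is defined by a formula of bounded width and polynomial length. So this test can be done on the table, and we keep the first candidate that passes. This proves (a).

For (b), build a copy of $F$ from its labels and multiplicities, and fill in each relation according to shapes. ■

We now go in the other direction, from a structure to its table. The quasipolynomial isomorphism test of Babai (2016) would be too slow when there are only polynomially many orbits.

**Lemma 4** *For all $r$ and $j$ there are $k$ and an algorithm that, given $A$ of arity at most $r$, computes $T_j(A)$ together with a member and the size of each orbit. It runs in time polynomial in $\|A\|+\lambda_k(A)$, and finds the orbit of any given tuple within the same bound.*

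**Proof** Suppose first that we have a frame $F$ of bounded cost $b$, and put $w=w_r+j$. By (3), $\mathrm{Aut}(F)$ has at most $\lambda_{w+b}(A)$ orbits on $w$-tuples. To list representatives, start from the tuple of empty sets. Repeatedly add one individual to one set of a listed tuple, and keep the result if a forest isomorphism test shows that it is new. Every orbit is reached, by induction on the total size of its tuples. The orbit of $\bar X$ has size $|\mathrm{Aut}(F)|/|\mathrm{Aut}(F,\bar X)|$.

Run refinement for $\mathcal P(A)$ on these representatives. All its classes are unions of $\mathrm{Aut}(F)$-orbits. A tuple $\bar X$ reaches the orbit of $\bar Y$ by changing entry $i$ exactly when $\bar X$ and $\bar Y$, with that entry deleted, lie in one orbit. So refinement takes polynomial time. By Lemma 2, its final classes on padded $j$-tuples are the orbits of $\mathrm{Aut}(A)$. This gives all the required data.

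It remains to find a frame of cost $c_r$, which we do by induction on $r$. Let $A_i$ be the substructure on the first $i$ individuals. A frame for $A_1$ is trivial. Suppose $F_i$ is a frame for $A_i$, with a tuple $\bar C$ of length $c_r$, and let $v$ be the next individual. Form the derived structure $A^*$ from $A_{i+1}$, $v$ and $F_i$. Its automorphisms are exactly the restrictions of those of $(A_{i+1},\bar C,\{v\})$. So by (3), $\lambda_l(A^*)\le\lambda_{l+c_r+2}(A)$ for all $l$.

If $r=2$, then $A^*$ is its own frame. Otherwise we compute a frame of cost $c_{r-1}$ for it recursively. Adding $v$ as an isolated node with a new label gives a frame for $A_{i+1}$ of cost at most $2c_r+1$. We use this frame to compute $T_{j_r}(A_{i+1})$, as above. Lemma 3(a) then yields a frame $F_{i+1}$ of cost $c_r$ with at most $n$ labels.

Thus neither cost nor size accumulates. There are $n$ rounds, and by (3) each stays within the stated bound. ■

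## 5. Dynamic Programming over Orbits

We can now solve Equation 1 without listing states, actions, endpoints or stable models.

**Theorem 1** *For every monadic program and every rational $\gamma\in(0,1)$ there are $k$ and a deterministic algorithm with the following property. Given a database $D$ on which the program is consistent, and a state $s$, it computes $V^*(s)$ and an optimal action at $s$ in time $O(\lambda_k(D))$.*

**Proof** The condition $s'\in\mathrm{Next}(s,a,\theta)$ is a fixed formula over $\mathcal P(D)$. It says that $s'$ and some interpretation of the auxiliary predicates satisfy the rules, and that no smaller interpretation of these predicates and the next-state fluents satisfies the reduct. Choose $j$ large enough for this formula and for the tuples $(s,a,e,\theta,s')$. Compute $T_j(D)$ by Lemma 4.

The Bellman operator commutes with $\mathrm{Aut}(D)$ and has a unique fixed point. So every quantity in Equation 1 depends only on the orbit of its arguments. Rewards and probabilities are computed on representatives. Each maximum or minimum ranges over the orbits that project to a given orbit.

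For the sum, let $\omega$ be an orbit of tuples $(s,a,e,\theta)$ that projects to an orbit $\omega'$ of tuples $(s,a,e)$. Every member of $\omega'$ has exactly $|\omega|/|\omega'|$ extensions in $\omega$. So $\omega$ receives weight $\mathbb P_e(\theta)\,|\omega|/|\omega'|$. All weights and rewards have a common denominator of $O(n)$ bits.

Fixing optimal choices turns these equations into a nonsingular linear system with at most $\lambda_j(D)$ unknowns. By Cramer's rule, the values have numerators and denominators of at most $b$ bits, for some $b$ polynomial in $\lambda_j(D)$. As $\gamma$ is fixed, $O(b)$ rounds of value iteration bring the error below $2^{-2b-1}$. Continued fractions then recover the exact values, and one more backup gives $Q^*$.

To get an action for the given $s$, apply Lemma 4 to $(D,s)$. List one action $a$ from each orbit, locate $(s,a)$ in the table, and keep the best. By (2) and (3), the total time is $O(\lambda_k(D))$ for some $k$. ■

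## 6. The Complexity of Policy Generation

We first describe what optimal policies can compute (Section 6.1), and then derive the lower bounds (Section 6.2).

### 6.1 What optimal policies compute

Designate some unary state fluents as *inputs*. An *instance* is a structure $A=(D,\bar X)$. Its start state $s(\bar X)$ makes the inputs true exactly on $\bar X$, and all other fluents false. Programs in this section have an action fluent $\mathsf{accept}$ without arguments. Call a program **simple** if it is monadic, acyclic and free of disjunction, and its only probabilistic fact is $0.5::\mathsf{coin}(X)$.

The next proof lets chance play one side of a game, as in Littman (1997).

**Lemma 5** *Fix the signature, the inputs and $j$. The tables $T_j(A)$ can be ordered, in a way that depends only on the isomorphism type of $A$, so that the following holds. For each polynomial-time property of ordered tables there is a simple program such that, for all instances and all $\gamma\in(0,1)$:*

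- *$Q^*(s(\bar X),a)=0$ if $a$ gives $\mathsf{accept}$ the truth value of the property on $T_j(A)$;*
- *$Q^*(s(\bar X),a)<0$ otherwise.*

*This remains true if 0.5 is replaced by any interval that meets $(0,1)$.*

**Proof** Apply Fact 2 to $\mathcal P(A)$ with $w=w_r+j$. By Lemma 2, the resulting formula orders the orbits of $j$-tuples. The other relations of the table are then definable as well, so the ordered table is interpreted in $\mathcal P(A)$ by LFP formulas. By Fact 3, the property is expressed by an LFP sentence $\Phi$ over $\mathcal P(A)$. Put both $\Phi$ and $\neg\Phi$ in the form of Fact 4, with negations only on atoms.

Such a sentence has the usual evaluation game. A position is a subformula together with values for all variables, and play starts at $\exists\bar Z\,S(\bar Z)$. Prover moves at $\exists$ and $\vee$, and Refuter moves at $\forall$ and $\wedge$. At an atom of $S$, its arguments are copied to $\bar Z$ and play returns to $\varphi$. At any other literal play stops, and Prover wins if the literal is true. By induction on the stages of the fixed point, the sentence is true exactly when Prover can force a win in finitely many moves.

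The planner plays Refuter, and the coins play Prover. There is a fluent $\mathsf{at}_\psi$ for each subformula of either game, and a unary fluent $\mathsf z_i$ for each variable. For $\psi=\exists Z_i\,\psi'$ the rules are

$$\begin{aligned}
\mathsf{at}_{\psi'}(1)&\ \text{:-}\ \mathsf{at}_\psi(0).\\
\mathsf z_i(X,1)&\ \text{:-}\ \mathsf{at}_\psi(0),\ \mathsf{coin}(X).\\
\mathsf z_l(X,1)&\ \text{:-}\ \mathsf{at}_\psi(0),\ \mathsf z_l(X,0).\qquad(l\ne i)
\end{aligned}$$

For $\forall$, an action fluent $\mathsf{pick}(X)$ replaces $\mathsf{coin}(X)$. At a disjunction, the variables are kept and play goes left or right according to whether the rule $\mathsf{heads}\ \text{:-}\ \mathsf{coin}(X)$ fires. A conjunction uses $\mathsf{pick}$ in the same way. At an atom of $S$, the rules copy the sets as the game prescribes.

The other literals are tested by rules of the forms

$$\begin{aligned}
\mathsf{test}_\psi&\ \text{:-}\ \mathsf z_i(X,0),\ \mathit{not}\ \mathsf z_l(X,0).\\
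\mathsf{test}_\psi&\ \text{:-}\ \mathsf{rel}(X_1,\dots,X_p),\ \mathsf z_{i_1}(X_1,0),\dots,\mathsf z_{i_p}(X_p,0).
\end{aligned}$$

where $\mathsf{rel}$ is an invariant or an input. One more rule derives $\mathsf{lost}(1)$ when play is at a true literal. No $\mathsf{at}$ fluent is derived at a literal, so play stops. The only reward is $\mathsf{utility}(\mathsf{lost}(1),-1)$.

Inputs are always copied forward, and $\mathsf{started}(1)$ is a fact. When $\mathsf{started}(0)$ is false, the next state starts the game for $\neg\Phi$ if $\mathsf{accept}$ holds, and the game for $\Phi$ otherwise. This program is simple.

No value is positive. Consider the stopped states and the positions from which Prover cannot force a win. There the planner has an action that, for every total choice, earns zero and stays among these states. So their value is zero.

If Prover can force a win within $t$ moves, the value is negative, by induction on $t$. Indeed, for every action some total choice either gives reward $-1$ or leads to a position won in fewer moves. That total choice has positive probability when the coins have probabilities in $(0,1)$, and minimizing over an interval can only lower the value. The two claims follow. ■

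Say that a program *decides* a property of instances if it is consistent on all databases and, at every start state, every optimal action gives $\mathsf{accept}$ the truth value of the property.

**Theorem 2** *Fix a rational $\gamma\in(0,1)$. For an isomorphism-invariant property of instances $(D,\bar X)$, the following are equivalent:*

1. *it is decidable in deterministic time $O(\lambda_k(D))$ for some $k$;*
2. *it is decided by a monadic program;*
3. *it is decided by a simple program.*

**Proof** Clearly 3 implies 2, and 2 implies 1 by Theorem 1. Assume 1, and take $j\ge\max(j_r,k)$. From the ordered table $T_j(A)$, compute a copy of $A$ by Lemma 3(b), and run the decision procedure on it. The table has at least $\lambda_k(D)$ elements, so this takes time polynomial in its size. Lemma 5 gives the program. ■

Bueno et al. (2017) found that, once intervals are present, disjunction and negative cycles do not raise the complexity of inference. Theorem 2 gives a stronger collapse for monadic planning: intervals, disjunction and cycles can all be removed without changing the database or the property decided.

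### 6.2 Lower bounds on every database

We now diagonalize, in the manner of Hartmanis and Stearns (1965). The program rebuilds its own input, simulates a planner on it, and makes the opposite action optimal.

**Theorem 3** *For every signature and every $k$ there is a simple program with the following property, for all $\gamma\in(0,1)$. For every deterministic Turing machine $M$ and every sufficiently large database $D$, there are a copy $D'\cong D$ and a state $s$ such that $M$, on input $(D',s)$, does not output an optimal action within $\lambda_k(D)$ steps.*

**Proof** Use one input fluent, and take $j\ge\max(j_r,k)$. Let $M_0,M_1,\dots$ be a standard enumeration of machines. Define a property of the ordered table $T_j(D,X)$ as follows.

Compute the copy $(D',X')$ given by Lemma 3(b), and put $i=|X'|$. Simulate $M_i$ on $(D',s(X'))$ for as many steps as the table has elements. The property holds unless the simulation outputs an action in which $\mathsf{accept}$ is true.

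The state $s(X')$ lists only input atoms, so this definition does not refer to the program we are about to build. Since $i\le n$, the property is decidable in time polynomial in the size of the table. Take the program that Lemma 5 provides.

Let $M=M_i$, and let $D$ have at least $i$ individuals. Choose $X$ of size $i$. Its copy $(D',X')$ is isomorphic to $(D,X)$, so the two have the same ordered table. This table has at least $\lambda_k(D)$ elements. If $M$ outputs an action on $(D',s(X'))$ within $\lambda_k(D)$ steps, then that action makes $\mathsf{accept}$ true exactly when the property fails. By Lemma 5, it is not optimal. ■

In particular, the bound applies to a planner that is correct only on copies of $D$, provided $D$ is large compared with the planner's index. Theorems 1 and 3 immediately give the classification.

**Corollary 1** *Fix a rational $\gamma\in(0,1)$, and let $\mathcal C$ be any isomorphism-closed class of databases. Every monadic program consistent on $\mathcal C$ has a deterministic polynomial-time exact planner on $\mathcal C$ if and only if, for every $k$, $\lambda_k(D)$ is bounded on $\mathcal C$ by a polynomial in $n$.*

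Intermediate growth rates are determined in the same way. On the community networks of Example 1, every consistent monadic program can be solved in time $n^{O(\sqrt n)}$, and some require $n^{\Omega(\sqrt n)}$.

For classes closed under subgraphs, the criterion has a concrete form.

**Corollary 2** *Let $\mathcal C$ be a class of undirected graphs closed under isomorphism and subgraphs. The conditions of Corollary 1 hold if and only if there is $c$ such that every graph in $\mathcal C$ has a set of at most $c$ vertices whose removal leaves components of size at most $c$.*

**Proof** Suppose $c$ exists. The orbit of a $k$-tuple is determined by its restriction to the removed vertices and by the number of components of each type. A type records the edges, the attachments to removed vertices, and the $k$ sets. There are boundedly many types, so $\lambda_k$ is polynomially bounded.

Suppose no $c$ exists. For every $q$, some graph in $\mathcal C$ has $q$ disjoint connected sets of size $q$. Otherwise, removing a maximal family of such sets would give $c=q^2$. A sufficiently large connected graph contains a path or a star on $t$ vertices. So for every $t$, the class contains the disjoint union of $t$ copies of one connected graph on $t$ vertices. Counting the multisets of intersection sizes with its components gives $\lambda_1\ge\binom{2t}{t}\ge2^{\sqrt n}$. ■

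At a fixed discount factor, the wrong action in Theorem 3 may lose very little. With imprecision and a long horizon, the loss becomes constant.

**Theorem 4** *Let $\gamma$ be part of the input, in binary. For every signature and every $k$ there is an acyclic monadic program, whose only probabilistic fact is $[0,1]::\mathsf{coin}(X)$, with the following property. For every deterministic machine $M$ and every sufficiently large $D$, there is an input $(D',s,\gamma)$ with $D'\cong D$ and all $Q^*(s,a)\in[-1,0]$ on which $M$ does not output, within $\lambda_k(D)$ steps, an action with $Q^*(s,a)\ge V^*(s)-1/2$.*

**Proof** Repeat the proof of Theorem 3, giving the simulated machine also $\gamma=1-2^{-n^2}$, and use the interval $[0,1]$ in Lemma 5. From a start state the penalty is paid at most once, so the action values lie in $[-1,0]$. The correct choice of $\mathsf{accept}$ has value zero.

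After the wrong choice, Prover can force a win without repeating a position. This takes at most $2^{cn}$ steps, where $c$ depends only on the program. A selection of endpoints can make any total choice certain. So the value is at most $-\gamma^{2^{cn}}\le-(1-2^{cn-n^2})$, which is below $-1/2$ for large $n$. ■

## 7. Conclusion

For monadic MDP-PROBLOG programs with a fixed discount factor, we have obtained:

- an exact planner whose running time, including symmetry detection, is $O(\lambda_k(D))$ for a $k$ that depends on the program;
- an exact description of the properties that optimal policies decide; and
- unconditional lower bounds of the same form for deterministic planners on every large database, and hence a classification of the tractable classes of databases.

The bounds match as families indexed by $k$. We have not optimized the $k$ needed for a given program, and the planner is not meant to be practical. Two questions remain. One is to classify individual programs, such as viral marketing itself. The other is to classify additive approximation at a fixed discount factor. That problem can be solved in polynomial space by truncating the horizon, so an unconditional superpolynomial lower bound for it would separate P from PSPACE.
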